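\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\Lk}{\mathcal{L}_k}
\newcommand{\mk}{\mathfrak{m}_k}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{d}_{\mathrm{KL}}}
\newcommand{\kSGA}{\texorpdfstring{$k$\textsf{-SGA}}{k-SGA}}

\title{\bf A Short Proof of the Convergence Rate of\\
Kernelised Gradient Ascent for Entropic Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Srinivasan and Jiang introduced a kernelised semi-dual gradient ascent method for entropic optimal transport.
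They showed that after $N$ steps, the squared maximum mean discrepancy between its marginal and the target is $O(1/N)$, with no regularity conditions on the cost or the marginals.
Their argument recasts the method as mirror descent over joint distributions.
We give a short, self-contained proof that instead integrates the log-ratio of two consecutive iterates in two ways.
It needs no variational description of the update, no three-point inequality and no relative smoothness.
It also halves the constant in the bound and allows steps at least twice as long.
An example shows that the new constant is the best possible.
\end{abstract}

\section{Introduction}

For probability distributions $\mu$ on $\X$ and $\nu$ on $\Y$, optimal transport asks for the coupling of $\mu$ and $\nu$ that is cheapest under a cost $c:\X\times\Y\to\mathbb{R}$.
In computations one usually adds an entropy penalty of strength $\varepsilon>0$.
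This gives the entropic optimal transport (eOT) problem
\begin{equation}\label{eq:eot}
  \inf_{\pi\in\Pi(\mu,\nu)}\ \int c\dd\pi+\varepsilon\cdot\KL(\pi\|\mu\otimes\nu),
\end{equation}
where $\Pi(\mu,\nu)$ is the set of couplings. We write $\pi^\star$ for its solution.

The standard solver for \eqref{eq:eot} is the Sinkhorn algorithm \citep{sinkhorn,cuturi}.
It can be read as a form of mirror descent \citep{mishchenko,leger,aubin,karimi}, and this reading yields rates that remain valid for unbounded costs.
Starting from it, \citet{sj} designed a family of methods whose iterates $\pi^n$ have $\X$-marginal $\mu$ and whose $\Y$-marginals are driven towards $\nu$.
Their main guarantee for this family concerns the member called \kSGA, which is built from a positive-definite kernel $k$ with $c_k:=\sup_y k(y,y)<\infty$.
For the step size $\min\{\frac{1}{2c_k},1\}$ and every $N\ge1$, they prove that
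\begin{equation}\label{eq:sj}
  \Lk(\pi^N_\Y;\nu)\le\frac{\max\{2c_k,1\}}{N}\cdot\KL(\pi^\star\|\pi^0),
\end{equation}
where $\Lk$ is half the squared maximum mean discrepancy (MMD) \citep[Thm.~1]{sj}.
Their other three theorems concern different algorithms and are not treated here.

\paragraph{Summary of contributions}
We give an elementary proof of \eqref{eq:sj}.
The log-ratio of two consecutive iterates is a function of $y$ minus a function of $x$, and the second function drops out whenever we compare two distributions with $\X$-marginal $\mu$.
Comparing $\pi^{n+1}$ with $\pi^n$ shows that the errors decrease.
Comparing $\pi^\star$ with $\pi^{n+1}$ bounds their sum.
The result is Theorem~\ref{thm:main} in Section~\ref{sec:main}, which contains \eqref{eq:sj} with its right-hand side halved.

Section~\ref{sec:ext} gives two complements that the main proof does not use.
The $1/N$ rate holds for every step size below $2/c_k$, and neither this threshold nor the constant in Theorem~\ref{thm:main} can be improved.

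\section{Background}

\paragraph{Notation}
Throughout, $\X$ and $\Y$ are arbitrary measurable spaces, and costs, potentials and kernels are measurable.
The marginals of a distribution $\pi$ on $\X\times\Y$ are $\pi_\X$ and $\pi_\Y$.
For probability measures $P$ and $Q$, we write $\|Q-P\|_1$ for the total mass of $|Q-P|$.
The Kullback--Leibler (KL) divergence is $\KL(Q\|P)=\int\log\frac{\mathrm{d}Q}{\mathrm{d}P}\dd Q\ge0$, with the value $+\infty$ unless $Q\ll P$.

\subsection{The entropic optimal transport problem}

A potential $\phi:\Y\to\mathbb{R}$ determines a function $\phi^+$ on $\X$ and a joint distribution $\pi(\phi,\phi^+)$ through
\begin{equation}\label{eq:pi}
\begin{aligned}
  \phi^+(x)&:=\log\int\exp\Big(\phi(y)-\frac{c(x,y)}{\varepsilon}\Big)\dd\nu(y),\\
  \mathrm{d}\pi(\phi,\phi^+)(x,y)&:=\exp\Big(\phi(y)-\phi^+(x)-\frac{c(x,y)}{\varepsilon}\Big)\dd\mu(x)\dd\nu(y).
\end{aligned}
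\end{equation}
This defines a probability measure exactly when $\phi^+$ is finite $\mu$-almost everywhere, and its $\X$-marginal is then $\mu$.
We call such a potential \emph{admissible}.
Admissibility of the initial potential is implicit in \eqref{eq:sj}, since $\pi^0$ is otherwise undefined.

The semi-dual form of \eqref{eq:eot} is the maximisation of $J(\phi):=\int\phi\dd\nu-\int\phi^+\dd\mu$.
The first variation of $J$ is the marginal error $\nu-\pi(\phi,\phi^+)_\Y$.
We use $J$ only to interpret the proof.

\subsection{Related work}

The only earlier proof of \eqref{eq:sj} that we know of is the original one, which adapts the mirror descent analysis of \citet[Thm.~4]{aubin}.
We compare it with ours in Section~\ref{sec:remarks}.
Both proofs telescope $\KL(\pi^\star\|\pi^n)$ and then use monotonicity to reach the last iterate.
This pattern is familiar for the Sinkhorn algorithm: see \citet{altschuler} for the telescoping, and \citet{leger} and \citet[Sec.~4]{ghosal} for last-iterate bounds.
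Writing a difference of KL divergences as the integral of a log-ratio is standard for multiplicative updates \citep{kivinen}, and \citet[Lem.~A.5]{koshizuka} do so for Schr\"odinger bridges.

The argument closest to ours is the analysis of the gradient norm along gradient descent for a smooth convex function on $\mathbb{R}^d$, as presented by \citet[Lem.~2.1]{dw}.
They use cocoercivity to show that consecutive gradients satisfy $\|g_{n+1}\|^2\le\langle g_n,g_{n+1}\rangle$, and deduce that the norms decrease.
We borrow this idea.
Our contribution is to see that the same inequality holds for \kSGA{} in the reproducing kernel Hilbert space (RKHS) of $k$, that it can be read off directly from \eqref{eq:pi}, and that it gives \eqref{eq:sj} at once.
Optimising eOT potentials in an RKHS goes back to \citet{genevay}.
For finite-dimensional entropic problems, \citet{cai} study dual gradient ascent in norms adapted to the problem.

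\section{A direct analysis of \kSGA}
\label{sec:main}

We define the method and record two classical facts in Section~\ref{sec:update}, and state the rate in Section~\ref{sec:rate}.

\subsection{The kernelised update}
\label{sec:update}

Let $k$ be a positive-definite kernel on $\Y$, meaning that its Gram matrices are symmetric and positive semidefinite, and suppose that $c_k<\infty$.
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of its RKHS $\Hk$.
For a distribution $\xi$ on $\Y$, set
\[
  \mk(\xi)(y):=\int k(y,y')\dd\xi(y'),\qquad
  \Lk(\xi;\nu):=\tfrac12\|\mk(\xi)-\mk(\nu)\|^2 .
\]
Given an admissible $\phi^0$ and a step size $\eta>0$, the method of \citet{sj} is
\begin{equation}\label{eq:ksga}
  \pi^n:=\pi(\phi^n,(\phi^n)^+),\qquad
  g_n:=\mk(\nu)-\mk(\pi^n_\Y),\qquad
  \phi^{n+1}:=\phi^n+\eta\cdot g_n .
  \tag{$k$\textsf{-SGA}}
\end{equation}
The quantity to be bounded is therefore $\Lk(\pi^N_\Y;\nu)=\frac12\|g_N\|^2$.

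The first fact below is the basic property of kernel means \citep{gretton}.
The second is the symmetrised form of Pinsker's inequality.
Each takes a few lines, and we prove both in Appendix~\ref{app:facts}.

\begin{fact}[Kernel means]\label{fact:kernel}
Every $f\in\Hk$ is measurable and satisfies $\sup|f|\le\sqrt{c_k}\,\|f\|$.
For every distribution $\xi$ on $\Y$, we have $\mk(\xi)\in\Hk$ and $\int f\dd\xi=\langle f,\mk(\xi)\rangle$.
Hence, for distributions $\rho,\rho'$ on $\X\times\Y$,
\[
  \|\mk(\rho_\Y)-\mk(\rho'_\Y)\|^2\le c_k\cdot\|\rho-\rho'\|_1^2 .
\]
\end{fact}

\begin{fact}[Symmetrised Pinsker inequality]\label{fact:sym}
If $P$ and $Q$ are probability measures with $\mathrm{d}Q=e^{\ell}\dd P$ for a bounded function $\ell$, then $\|Q-P\|_1^2\le\int\ell\dd(Q-P)$.
\end{fact}

\subsection{From a one-step identity to a non-asymptotic rate}
\label{sec:rate}

The next lemma is all that we need to know about the update. The cost and $\varepsilon$ play no further role.

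\begin{lemma}\label{lem:identity}
For every $n\ge0$, the potential $\phi^n$ is admissible and $\mathrm{d}\pi^{n+1}=e^{\ell_n}\dd\pi^n$ for a bounded function $\ell_n$ with the following property.
For all distributions $\rho,\rho'$ on $\X\times\Y$ with $\rho_\X=\rho'_\X=\mu$,
\begin{equation}\label{eq:identity}
  \int\ell_n\dd(\rho-\rho')=\eta\cdot\big\langle g_n,\ \mk(\rho_\Y)-\mk(\rho'_\Y)\big\rangle .
\end{equation}
\end{lemma}

Suppose that $\eta c_k\le1$, and let $\gamma$ be any coupling of $\mu$ and $\nu$.
Applying \eqref{eq:identity} to the pairs $(\pi^{n+1},\pi^n)$ and $(\gamma,\pi^{n+1})$ gives, respectively, the two inequalities in
\[
  \|g_{n+1}\|^2\ \le\ \langle g_n,g_{n+1}\rangle\ \le\ \frac1\eta\int\ell_n\dd\gamma .
\]
The first makes $\|g_n\|$ non-increasing, and the integrals on the right telescope.
This leads to the rate below. Lemma~\ref{lem:identity} and Theorem~\ref{thm:main} are proved in Appendices~\ref{app:lemma} and~\ref{app:main}.

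\begin{theorem}\label{thm:main}
Let $k$ be a bounded, positive-definite kernel, and let $\{\pi^n\}_{n\ge0}$ be generated by \ref{eq:ksga} from an admissible $\phi^0$, with a step size $\eta>0$ such that $\eta c_k\le1$.
Then, for every $\gamma\in\Pi(\mu,\nu)$ and every $N\ge1$,
\[
  \Lk(\pi^N_\Y;\nu)\le\frac{\KL(\gamma\|\pi^0)}{2\eta N}.
\]
In particular, the choices $\eta=\min\{\frac1{2c_k},1\}$ and $\gamma=\pi^\star$ give
\[
  \Lk(\pi^N_\Y;\nu)\le\frac{\max\{2c_k,1\}}{2N}\cdot\KL(\pi^\star\|\pi^0),
\]
which implies \eqref{eq:sj}.
\end{theorem}

The theorem does not require Lebesgue densities, integrability of $\phi^0$, or the existence of optimal potentials.

\subsection{Additional remarks on the proof}
\label{sec:remarks}

\paragraph{Why a direct proof exists}
\citet{sj} pass to joint distributions because the smoothness of $J$ is measured in the supremum norm, which the $L^2$ norm does not control.
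The norm of $\Hk$ does control it, by Fact~\ref{fact:kernel}.
Moreover, the derivative of $J$ at $\phi^n$ in a direction $f\in\Hk$ is $\int f\dd(\nu-\pi^n_\Y)=\langle f,g_n\rangle$.
So \kSGA{} is ordinary gradient ascent on $\phi^0+\Hk$, and the MMD is the norm of the gradient.
This is why the Euclidean argument carries over.
Working with $\ell_n$ saves us from having to show that $J$ is finite, differentiable, concave or smooth.

\paragraph{Comparison with the mirror descent proof}
The original proof first identifies the update with a pair of KL projections \citep[Lem.~3]{sj}, using \citet[Cor.~B.1]{karimi}.
It then identifies this pair with a constrained proximal step \citep[Lem.~4 and Cor.~1]{sj}.
Next it imports two results of \citet[Lem.~3 and Prop.~14]{aubin}: the three-point inequality in spaces of measures, and the convexity and relative smoothness of $\Lk$.
Finally, it moves the smoothness bound from marginals to joint distributions by the chain rule for the KL divergence.
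Here the first two steps and the three-point inequality are replaced by Lemma~\ref{lem:identity}, which amounts to dividing two densities.
The rest is replaced by Facts~\ref{fact:kernel} and~\ref{fact:sym}, and $\Lk$ is never differentiated or expanded.

\section{Extensions}
\label{sec:ext}

\subsection{Longer steps}

The proof of Theorem~\ref{thm:main} discards the term $\KL(\pi^{n+1}\|\pi^n)$.
Keeping it doubles the range of step sizes.

\begin{proposition}\label{prop:long}
In the setting of Theorem~\ref{thm:main}, assume instead that $0<\eta c_k<2$.
Then, for every $\gamma\in\Pi(\mu,\nu)$ and every $N\ge0$,
\[
  \Lk(\pi^N_\Y;\nu)\le\frac{\KL(\gamma\|\pi^0)}{\eta\,(2-\eta c_k)\,(N+1)}.
\]
\end{proposition}

\subsection{Sharpness}

A single example shows that the factor $\frac12$ in Theorem~\ref{thm:main} cannot be lowered uniformly in $N$ and $\phi^0$, and that the threshold $2$ in Proposition~\ref{prop:long} cannot be raised.

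\begin{proposition}\label{prop:sharp}
There are an eOT problem and a kernel with $c_k=1$ for which the following hold.
\begin{enumerate}
\item For every $\eta\in(0,1]$, one can choose a bounded $\phi^0$ for each $N$ so that
\[
  \frac{2\eta N\cdot\Lk(\pi^N_\Y;\nu)}{\KL(\pi^\star\|\pi^0)}\longrightarrow1\qquad\text{as }N\to\infty .
\]
\item For every $\eta>2$, there is a bounded $\phi^0$ with $\KL(\pi^\star\|\pi^0)<\infty$ such that $\Lk(\pi^n_\Y;\nu)$ is a positive constant independent of $n$.
\end{enumerate}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:ext}.

\section{Conclusion}

The $1/N$ rate for \kSGA{} follows from two uses of one identity for the log-ratio of consecutive iterates, and this route gives the sharp constant.
The bound concerns the $\Y$-marginal, and we claim no rate for $\KL(\pi^\star\|\pi^N)$.
Boundedness of the kernel enters only through Fact~\ref{fact:kernel}.
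That is the step to replace in order to treat unbounded kernels, a question raised by \citet{sj} which we leave open.

\newpage
\appendix

\section{Proofs}

\subsection{Proofs for the statements in Section~\ref{sec:main}}

\subsubsection{Proofs of Facts~\ref{fact:kernel} and~\ref{fact:sym}}
\label{app:facts}

\begin{proof}[Proof of Fact~\ref{fact:kernel}]
The reproducing property gives $|f(y)|=|\langle f,k(y,\cdot)\rangle|\le\sqrt{c_k}\,\|f\|$.
In particular, $f$ is a uniform limit of finite linear combinations of the functions $k(y,\cdot)$, so it is measurable.
Thus $f\mapsto\int f\dd\xi$ is a bounded linear functional on $\Hk$, and taking $f=k(y,\cdot)$ shows that its Riesz representer is $\mk(\xi)$.
Finally,
\[
  \|\mk(\rho_\Y)-\mk(\rho'_\Y)\|
  =\sup_{\|f\|\le1}\int f(y)\dd(\rho-\rho')(x,y)
  \le\sqrt{c_k}\,\|\rho-\rho'\|_1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:sym}]
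Put $w:=\int_0^1e^{t\ell}\dd t>0$, so that $\mathrm{d}(Q-P)=\ell w\dd P$.
Convexity of the exponential gives $w\le\frac12(1+e^\ell)$, and so $\int w\dd P\le1$.
By the Cauchy--Schwarz inequality,
\[
  \|Q-P\|_1^2=\Big(\int|\ell|\,w\dd P\Big)^2\le\int\ell^2w\dd P=\int\ell\dd(Q-P).\qedhere
\]
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:identity}}
\label{app:lemma}

\begin{proof}
After discarding a $\mu$-null set, we may assume that $(\phi^0)^+$ is finite everywhere.
Suppose that $(\phi^n)^+$ is finite.
The function $g_n$ is bounded by Fact~\ref{fact:kernel}, so \eqref{eq:pi} shows that $h_n:=(\phi^{n+1})^+-(\phi^n)^+$ satisfies $|h_n|\le\eta\sup|g_n|$.
By induction, every $\phi^n$ is admissible.
Dividing the densities in \eqref{eq:pi} gives $\mathrm{d}\pi^{n+1}=e^{\ell_n}\dd\pi^n$ with the bounded function
\[
  \ell_n(x,y):=\eta\cdot g_n(y)-h_n(x).
\]
Now integrate against $\rho-\rho'$.
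The term $h_n$ contributes nothing because $\rho_\X=\rho'_\X$, and Fact~\ref{fact:kernel} turns the other term into the right-hand side of \eqref{eq:identity}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
We may assume that $\KL(\gamma\|\pi^0)<\infty$.

First compare $\pi^{n+1}$ with $\pi^n$, noting that $\mk(\pi^{n+1}_\Y)-\mk(\pi^n_\Y)=g_n-g_{n+1}$:
\begin{equation}\label{eq:first}
  \|g_n-g_{n+1}\|^2
  \overset{(a)}{\le}c_k\|\pi^{n+1}-\pi^n\|_1^2
  \overset{(b)}{\le}\frac1\eta\int\ell_n\dd(\pi^{n+1}-\pi^n)
  \overset{(c)}{=}\langle g_n,g_n-g_{n+1}\rangle .
\end{equation}
Here $(a)$ is Fact~\ref{fact:kernel}, $(b)$ is Fact~\ref{fact:sym} with $c_k\le1/\eta$, and $(c)$ is \eqref{eq:identity}.
Expanding the two ends gives $\|g_{n+1}\|^2\le\langle g_n,g_{n+1}\rangle$, and hence $\|g_{n+1}\|\le\|g_n\|$ by Cauchy--Schwarz.

Next compare $\gamma$ with $\pi^{n+1}$, noting that $\mk(\gamma_\Y)-\mk(\pi^{n+1}_\Y)=g_{n+1}$ and $\int\ell_n\dd\pi^{n+1}=\KL(\pi^{n+1}\|\pi^n)\ge0$.
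For $n<N$, the identity \eqref{eq:identity} gives
\begin{equation}\label{eq:second}
  \int\ell_n\dd\gamma
  =\eta\langle g_n,g_{n+1}\rangle+\KL(\pi^{n+1}\|\pi^n)
  \ge\eta\|g_{n+1}\|^2\ge\eta\|g_N\|^2 .
\end{equation}
Since $\sum_{n<N}\ell_n=\log\frac{\mathrm{d}\pi^N}{\mathrm{d}\pi^0}$ is bounded, summing over $n<N$ yields
\[
  2\eta N\cdot\Lk(\pi^N_\Y;\nu)
  \le\int\log\frac{\mathrm{d}\pi^N}{\mathrm{d}\pi^0}\dd\gamma
  =\KL(\gamma\|\pi^0)-\KL(\gamma\|\pi^N)
  \le\KL(\gamma\|\pi^0).\qedhere
\]
\end{proof}

\subsection{Proofs for the statements in Section~\ref{sec:ext}}
\label{app:ext}

\subsubsection{Proof of Proposition~\ref{prop:long}}

\begin{proof}
Assume again that $\KL(\gamma\|\pi^0)<\infty$, and put $u_n:=g_n-g_{n+1}$.
Using $c_k\le2/\eta$ in step $(b)$ of \eqref{eq:first} gives $\|u_n\|^2\le2\langle g_n,u_n\rangle$, which is equivalent to $\|g_{n+1}\|\le\|g_n\|$.

Pinsker's inequality states that $\|Q-P\|_1^2\le2\,\KL(Q\|P)$ for all probability measures $P,Q$ \citep[Lem.~2.5]{tsybakov}.
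With Fact~\ref{fact:kernel}, it gives $\KL(\pi^{n+1}\|\pi^n)\ge\|u_n\|^2/(2c_k)$.
The equality in \eqref{eq:second} holds for every $n$ and every $\eta>0$, so completing the square gives
\[
  \int\ell_n\dd\gamma
  \ge\eta\|g_n\|^2-\eta\langle g_n,u_n\rangle+\frac{\|u_n\|^2}{2c_k}
  \ge\eta\,(2-\eta c_k)\cdot\frac{\|g_n\|^2}{2}.
\]
Sum over $0\le n\le N$.
The left-hand sides add up to at most $\KL(\gamma\|\pi^0)$ as before, and $\|g_n\|\ge\|g_N\|$ in each term on the right.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Let $\mu$ and $\nu$ be uniform on $[-1,1]$ and let $c=0$, so that $\pi^\star=\mu\otimes\nu$.
Let $s(y)=1$ for $y\ge0$ and $s(y)=-1$ otherwise, and take $k(y,y')=s(y)s(y')$.
Then $c_k=1$, $\|s\|=1$ and $\mk(\nu)=0$.
For $\phi=\theta s$ we have $\phi^+=\log\cosh\theta$ and $\mk(\pi(\phi,\phi^+)_\Y)=(\tanh\theta)\,s$.
Starting from $\phi^0=\theta_0s$, the iterates are therefore $\phi^n=\theta_ns$, with
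\[
  \theta_{n+1}=\theta_n-\eta\tanh\theta_n,\qquad
  \Lk(\pi^n_\Y;\nu)=\tfrac12\tanh^2\theta_n,\qquad
  \KL(\pi^\star\|\pi^0)=\log\cosh\theta_0\le|\theta_0| .
\]

For the first claim, take $\theta_0=\eta N+\sqrt N$.
Each step lowers $\theta_n$ by at most $\eta$, so $\theta_N\ge\sqrt N$.
The ratio in the statement is then at least $\eta N\tanh^2(\sqrt N)/(\eta N+\sqrt N)$, which tends to $1$.
It is at most $1$ by Theorem~\ref{thm:main}.

For the second claim, let $\eta>2$.
The function $\eta\tanh\theta-2\theta$ is positive for small $\theta>0$ and negative for large $\theta$, so it has a zero $\theta_0>0$.
Then $\theta_n=(-1)^n\theta_0$, and $\Lk(\pi^n_\Y;\nu)=\frac12\tanh^2\theta_0>0$ for all $n$.
\end{proof}

\end{document}
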